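# The Statistical Limits of Indirect Comparisons Based on Marginal Aggregate Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching-adjusted indirect comparison (MAIC) weights individual patient-level data (IPD) from one trial to agree with the published baseline table of another, using a logistic model for trial assignment. Cheng, Ayyagari and Signorovitch (2020) asked whether efficient and robust estimation from aggregate data extends to more general models. We study this question when the entire empirical distribution of each variable is published, but the linkage between variables is not. We first leave the link function of the assignment model unknown, subject to a growth bound. For normal IPD covariates and a logistic outcome regression, we find the exact minimax exponent. Root-$n$ estimation is possible if and only if the standardized mean difference of the prognostic score is at most the largest one in the baseline table. No polynomial rate is possible when the prognostic and assignment scores are proportional and involve at least two covariates. Full IPD gives the root-$n$ rate in all these cases. The lower bound holds arbitrarily close to the logistic link, and the exponent is attained by weights that do not use outcomes. We then return to the logistic link. For bounded data satisfying a support condition, we derive the efficiency bound and show that it can exceed the full-IPD bound by any factor.

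## 1. Introduction

Comparisons between treatments studied in separate trials are often made with IPD from one trial and only aggregate data (AGD) from the other. MAIC (Signorovitch et al., 2010) fits a logistic model for trial assignment by matching the published covariate means. Cheng, Ayyagari and Signorovitch (2020), henceforth CAS, proved that the resulting estimator is asymptotically normal when that model is correct. They noted that other assignment models could be used and closed with two questions. Can the efficiency bound of Hahn (1998) be reached from AGD? Do robust and efficient estimators exist for more general models?

Several partial answers are available. MAIC is doubly robust, and it attains Hahn's bound when the log odds of assignment and the outcome regression are both linear (Zhao and Percival, 2017; Cheng, Tchetgen Tchetgen and Signorovitch, 2023). Roma et al. (2026) derive the efficiency bound under the logistic model with finitely many target summaries held fixed. Hu et al. (2022) study efficient use of finite-dimensional summaries, and Sheng, Sun and Huang (2026) fit other parametric assignment models to them. Without an assignment model, the effect is in general only partially identified (see arXiv:2612.47287 for sharp bounds).

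These results take a particular list of summaries as given. They leave open what a richer table, with higher moments, quantiles or histograms, would allow. We therefore give the analyst the *complete marginal table*: the AGD trial's data set with each column sorted separately. A lower bound for this table applies to every report that describes variables one at a time.

Our main result concerns a modest enlargement of the MAIC model, in which assignment still depends on one linear score but the link is unknown. With normal IPD covariates, the table identifies the treatment effect. However, for a logistic outcome regression the minimax error is $n^{-\kappa/2+o(1)}$, where $\kappa\in[0,1]$ is an explicit function of standardized mean differences. Our second result concerns the logistic link, with bounded data and a support condition in place of normality. It shows that the best regular estimator is MAIC applied after subtracting a suitable additive function of the covariates from the outcome.

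The difficulty in both lower bounds is that the columns describe the same patients. They are dependent, and their likelihood is a sum over all possible linkages. Such data are known as broken samples (DeGroot and Goel, 1980; Bai and Hsing, 2005; Jiao, Wu and Xu, 2025). The closest result is that of Harchaoui, Liu and Pal (2020). For two columns, under square-integrability and spectral gap conditions, they show that the conditional mean of a sample average given the columns is additive to first order. Additive projections also determine efficiency when marginals are known or observed in separate samples (Bickel, Ritov and Wellner, 1991; Berrett, 2024). We use an exchange of one entry between two patients. This handles any number of columns and also handles alternatives much farther apart than $n^{-1/2}$.

Several ingredients are borrowed. The exchange is the basic move of Diaconis and Sturmfels (1998), and bounding information through variance decompositions follows Artstein et al. (2004). Hermite functions were used in lower bounds for normal mixtures by Kim (2014) and Polyanskiy and Wu (2021), and the diagonalization in Appendix A is of the kind used in the latter. Polynomial rates for very smooth functionals in deconvolution appear in Butucea and Comte (2009).

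Sections 2.1 and 2.2 give the setup and identification. The estimator is in Section 2.3, the matching lower bound in Section 2.4, and the efficiency bound in Section 2.5. Section 3 gives examples and Section 4 discusses limitations. Proofs are in the appendices.

## 2. Method

### 2.1 Problem Setup and Notation

We consider two independent single-arm trials with $n$ patients each. A record $(X,Y)$ consists of covariates $X\in\mathbb R^p$, with $p$ fixed, and an outcome $Y\in[0,1]$. Records are iid with law $P$ in the IPD trial and law $Q$ in the AGD trial. Let $m(x)=E_P(Y\mid X=x)$. We assume $Q_X\ll P_X$ and write $\omega=dQ_X/dP_X$, which is proportional to the odds of trial assignment. Under the consistency and ignorability assumptions of CAS, the treatment effect in the AGD population is

$$\Delta=\mu_1-E_Q(Y),\qquad \mu_1=E_Q\{m(X)\}=E_P\{\omega(X)Y\}.$$

The complete marginal table consists of the $p+1$ empirical distributions of $X_1,\dots,X_p,Y$ in the AGD trial. A *table estimator* is any measurable function of this table and the IPD. The AGD sample means are denoted by $\bar X_2$ and $\bar Y_2$.

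Let $\phi$ be the standard normal density and $Z$ a standard normal variable. For $|t|\le1$, define

$$T_tf(x)=E\,f\big(tx+\sqrt{1-t^2}\,Z\big).$$

These operators are self-adjoint contractions on $L^2(\phi)$ and satisfy $T_sT_t=T_{st}$.

### 2.2 Identification

Until Section 2.5 we work under the following assumptions.

**Assumption 2.1.** *Normal IPD covariates: under $P$, $X\sim N(\nu,\Sigma)$ with $\Sigma$ nonsingular.*

**Assumption 2.2.** *Assignment with unknown link: $\omega(X)=g(S)$, where $S=\theta^\top(X-\nu)$, $\theta^\top\Sigma\theta=1$, and $\theta$ has at least two nonzero entries. For a constant $M$, $g(s)\le Me^{M|s|}$ and $D:=E_Q(S)\ge 1/M$.*

**Assumption 2.3.** *Prognostic scores: $m(x)$ is a function of $B^\top x$, for a matrix $B$ of full column rank.*

We call $g$ the link. The logistic assignment model is $g(s)=\exp(Ds-D^2/2)$. Bounded links, for which the positivity assumption of CAS holds, are also allowed. Assumption 2.3 always holds with $B=I$, but a smaller $B$ can give a better rate. By a *logistic outcome regression* we mean that $Y$ is binary and $m(x)=\operatorname{expit}(\gamma_0+\gamma^\top x)$ with $\gamma\neq0$. In that case we take $B=\gamma$.

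Let $\delta=E_Q(X)-\nu$. Since $E_P(X-\nu\mid S)=\Sigma\theta S$, we have $\delta=D\Sigma\theta$. Hence

$$D=(\delta^\top\Sigma^{-1}\delta)^{1/2},\qquad \theta=\Sigma^{-1}\delta/D. \tag{1}$$

The means therefore identify the score whatever the link, as in Li and Duan (1989). Define

$$d_j=\frac{|\delta_j|}{\Sigma_{jj}^{1/2}},\qquad d_Y=\{\delta^\top B(B^\top\Sigma B)^{-1}B^\top\delta\}^{1/2},\qquad \rho_X=\frac{\max_jd_j}{D},\qquad \rho_Y=\frac{d_Y}{D}.$$

Here $d_j$ is the absolute standardized mean difference of covariate $j$, and $d_Y$ is that of the prognostic score when $B$ has one column. Under $P$, $\rho_X$ is the largest absolute correlation of $S$ with a covariate, and $\rho_Y$ is the multiple correlation of $S$ with $B^\top X$. Thus $0<\rho_X<1$ and $0\le\rho_Y\le1$.

Let $J$ maximize $d_j$ and put $W=\operatorname{sign}(\delta_J)(X_J-\nu_J)/\Sigma_{JJ}^{1/2}$. Under $Q$, the density of $W$ is $(T_{\rho_X}g)\phi$. The operator $T_{\rho_X}$ multiplies the $k$th Hermite polynomial by $\rho_X^k$, so it is injective on $L^2(\phi)$. The means and the distribution of the most imbalanced covariate therefore identify $g$, and hence $\Delta$.

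### 2.3 Estimation

Write $\rho=\rho_X$ and define

$$a=\sqrt{1-\rho^4},\qquad r_t=\frac{a-(1-t^2)}{a+(1-t^2)},\qquad r=r_\rho\in(0,1).$$

Let $h_0,h_1,\dots$ be the orthonormal Hermite functions on $\mathbb R$, and set

$$\psi_k(s)=a^{-1/4}h_k(s/\sqrt a),\qquad e_k=\sqrt{2\pi(1+a)}\;r^{-k}\,T_\rho\psi_k .$$

Lemma A.1 gives $e_k$ in closed form and implies that $E_Q\{e_k(W)\}=\int g\psi_k$. So each coefficient of the link is the mean of a function of one covariate.

Estimate $\nu$ and $\Sigma$ from the IPD and $\delta$ by $\bar X_2-\hat\nu$. Hats on other quantities denote substitution of these estimates. With $K=\lfloor\log n/\log(1/\hat r)\rfloor$, let

$$\hat b_k=\frac1n\sum_{i\in\mathrm{AGD}}\hat e_k(\hat W_i),\qquad \hat g=\sum_{k=0}^K\hat b_k\hat\psi_k,\qquad \hat\mu_1=\frac1n\sum_{i\in\mathrm{IPD}}\hat g(\hat S_i)Y_i .$$

Truncate $\hat\mu_1$ to $[0,1]$ and set $\hat\Delta=\hat\mu_1-\bar Y_2$. The accuracy of this table estimator is governed by

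$$\kappa=\frac{\log r_{\max(\rho_X,\rho_Y)}}{\log r}
=\frac{\operatorname{artanh}\Big[\{1-\max(\rho_X,\rho_Y)^2\}\big/\sqrt{1-\rho_X^4}\Big]}{\operatorname{artanh}\Big[(1-\rho_X^2)\big/\sqrt{1-\rho_X^4}\Big]}. \tag{2}$$

The exponent equals $1$ for $\rho_Y\le\rho_X$ and decreases strictly to $0$ as $\rho_Y$ increases from $\rho_X$ to $1$.

**Theorem 2.1.** *Suppose Assumptions 2.1–2.3 hold. For fixed $P$, $\theta$ and $M$, the following statements hold uniformly in $Q$.*

*(a) For every $\epsilon>0$, $\hat\Delta-\Delta=O_p(n^{-\kappa/2+\epsilon})$.*

*(b) If the outcome regression is logistic and $d_Y\le\max_jd_j$, then some table estimator, which does not require knowledge of $P$, $\theta$ or $M$, has error $O_p(n^{-1/2})$.*

Like the MAIC weights, the weights $\hat g(\hat S_i)$ do not use outcomes. They also do not depend on $B$, so one set of weights gives each outcome its own exponent.

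For comparison, suppose the outcome regression is logistic and full IPD are available. Averaging the fitted regression over the AGD trial's patients then has error $O_p(n^{-1/2})$ for every value of $\rho_Y$. The loss established next is therefore due to the missing linkage.

### 2.4 Lower Bound

A marginal table does not change when two patients exchange one entry. For records $o$ and $o'$, let $\sigma_j(o,o')$ be the pair obtained by exchanging their $j$th entries. For a function $u$ of one record, write $u^\oplus(o,o')=u(o)+u(o')$.

**Lemma 2.1.** *Let $O_1,\dots,O_n$ be iid and let $\Phi$ be a bounded function of their marginal table. Define*

$$u(o)=E\,\Phi(o,O_2,\dots,O_n)-E\Phi,\qquad w(o,o')=E\,\Phi(o,o',O_3,\dots,O_n)-u^\oplus(o,o')-E\Phi .$$

*Then*

$$nE(u^2)+\binom n2E(w^2)\le \operatorname{Var}(\Phi), \tag{3}$$

*and, at every pair of records and for every column $j$,*

$$u^\oplus-u^\oplus\circ\sigma_j=w\circ\sigma_j-w. \tag{4}$$

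The left side of (4) vanishes when $u$ is a sum of functions of single entries. So although $u$ may be of order $n^{-1/2}$, its interactions are controlled by $w$, which is of order $n^{-1}$. This leads to the main result.

**Theorem 2.2.** *Suppose Assumption 2.1 holds and the outcome regression is logistic. Let $\theta$ and $g_0$ satisfy Assumption 2.2, with $g_0(s)\ge M^{-1}e^{-M|s|}$, and suppose $d_Y>\max_jd_j$. In the AGD trial, let $Y$ be independent of $X$ with a fixed law. Then for every $\epsilon>0$ there are links $g_n$, with the same $P$, $\theta$ and $\delta$, such that:*

*(i) for each fixed $l\ge0$, $\sup_s|(g_n-g_0)^{(l)}(s)|/g_0(s)\to0$;*

*(ii) the total variation distance between the joint laws of the IPD and the complete marginal table under $g_n$ and under $g_0$ tends to zero;*

*(iii) $|\Delta(g_n)-\Delta(g_0)|\ge 2n^{-\kappa/2-\epsilon}$ for all large $n$.*

*Consequently, every table estimator $\tilde\Delta$ satisfies*

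$$\liminf_{n\to\infty}\ \max_{g\in\{g_0,g_n\}}\Pr\nolimits_g\big\{|\tilde\Delta-\Delta(g)|\ge n^{-\kappa/2-\epsilon}\big\}\ge\tfrac12 .$$

For large $n$ the links $g_n$ satisfy Assumption 2.2 with constant $2M$. Theorems 2.1 and 2.2 thus show that, for logistic outcome regressions and sufficiently large $M$, the exponent (2) is exact when $d_Y>\max_j d_j$. They also show that uniform root-$n$ estimation is possible exactly when $d_Y\le\max_jd_j$.

The bound holds even if the analyst knows the IPD population, the outcome regression and the assignment score. One may take $g_0$ to be the logistic link, under which the MAIC assignment model is correct. By (i), the alternatives then have log odds that are uniformly within $o(1)$ of linear.

### 2.5 Efficiency Under the Logistic Model

We now drop Assumptions 2.1–2.3 and return to the assignment model of CAS. Let $\vec X=(1,X^\top)^\top$.

**Assumption 2.4.** *Logistic assignment: $X$ is bounded with nonsingular covariance, $\omega(X)=\exp(\alpha^\top\vec X)$, and $Q$ has the same null sets as the product of its $p+1$ marginals.*

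The law $P$ and the law of $Y$ given $X$ under $Q$ are otherwise unrestricted. Call a function *additive* if it is almost everywhere a sum of measurable functions of single coordinates. Define

$$\mathcal F=\{f\in L^2(Q_X):E_Q[(m-f)\vec X]=0\},\qquad V(f)=E_P\{\omega^2(Y-f)^2\}+\operatorname{Var}_Q(Y-f).$$

An estimator $\tilde\Delta$ is *regular* if $\sqrt n(\tilde\Delta-\Delta)$ has the same limit law under all $n^{-1/2}$-local alternatives along smooth submodels.

**Theorem 2.3.** *Under Assumption 2.4, the limit law of every regular table estimator has variance at least*

$$V_{\rm tab}=\min\{V(f):f\in\mathcal F,\ f\text{ additive}\}.$$

*If $f^*$ is the minimizer at $(P,Q)$, then MAIC applied to the outcome $Y-f^*(X)$ in both trials is a table estimator. It is regular at $(P,Q)$, with limit law $N(0,V_{\rm tab})$.*

Ordinary MAIC has variance $V(\ell)$, where $\ell$ is the unique affine member of $\mathcal F$. Hahn's bound is $V(m)$. The whole benefit of enriching a marginal table is therefore the replacement of an affine adjustment by an additive one. Attainment is local, because $f^*$ depends on $(P,Q)$.

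## 3. Examples

Consider four independent standard normal covariates with equal coefficients in the assignment score, so that $\rho_X^2=1/4$. Let the outcome regression be logistic, with equal nonzero coefficients on some of the covariates. Table 1 evaluates (2). Full IPD gives error $O_p(n^{-1/2})$ in every row.

**Table 1.** Best error rate from the complete marginal table when the link is unknown. Exponents are rounded.

| Prognostic covariates | $\rho_Y^2$ | $\kappa$ | Error rate |
|---|---|---|---|
| 1 | 1/4 | 1 | $n^{-1/2}$ |
| 2 | 1/2 | 0.554 | $n^{-0.277+o(1)}$ |
| 3 | 3/4 | 0.256 | $n^{-0.128+o(1)}$ |
| 4 | 1 | 0 | slower than every power of $n$ |

In the confounded simulation scenarios of CAS, the assignment and outcome coefficients are proportional. Those coefficients give $\kappa=0$ when the IPD population is normal. (CAS take the pooled population to be normal.) Their link is exactly logistic, so the good performance they report does not conflict with our result.

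For the efficiency bound, let $P=Q$ and let $X$ be uniform on $[-1,1]^2$. Let $Y$ be binary with $m(x)=\frac12+(\frac12-\eta)\operatorname{sign}(x_1x_2)$, where $0<\eta<\frac12$. Assumption 2.4 holds with $\omega=1$. Since $Y-\frac12$ is orthogonal to all square-integrable additive functions of $X$,

$$V_{\rm tab}=\tfrac12,\qquad V(m)=2\eta(1-\eta).$$

The ratio is unbounded as $\eta\to0$. Thus regular table estimators cannot in general reach Hahn's bound, even with a correct assignment model and perfect overlap.

## 4. Discussion

The logistic link in MAIC supplies information that further marginal summaries cannot always replace. In the normal model, the link can be dropped at no cost in the exponent when some reported covariate is at least as imbalanced as the prognostic score. The difficult case is the one in which several small imbalances accumulate in the same prognostic direction. Both sides of this comparison can be estimated from the IPD and the published means.

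The results have several limitations. The exponent (2) is specific to normal IPD covariates and fixed $p$, and we treat only unanchored comparisons. We do not determine the $n^{o(1)}$ factors. They can be substantial at realistic sample sizes, and the separation in Theorem 2.2 is very small when the score is weakly prognostic. The weights of Section 2.3 can be negative and are intended to establish sharpness. Finally, the lower bounds do not cover reports that include cross-tabulations or the distribution of a multivariable risk score. Such reports are a natural way to avoid the losses described here without releasing IPD.

## Appendix A: Hermite Functions

Throughout the appendices, $C$ denotes a positive constant that may change between occurrences and does not depend on $n$ or $k$. We use the following classical facts (Szegő, 1975; Indritz, 1961). The $h_k$ form an orthonormal basis of $L^2(\mathbb R)$, and

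$$|h_k|\le1,\qquad h_k'=\sqrt{k/2}\,h_{k-1}-\sqrt{(k+1)/2}\,h_{k+1},$$

$$\sum_kh_k(x)\frac{z^k}{\sqrt{k!}}=\pi^{-1/4}e^{-x^2/2+\sqrt2xz-z^2/2},\qquad \int h_k^2e^{\lambda x}dx=e^{\lambda^2/4}\sum_{j=0}^k\binom kj\frac{(\lambda^2/2)^j}{j!}.$$

**Lemma A.1.** *(a) For fixed $\lambda\ge0$ and $l\ge0$, $\sup_xe^{\lambda|x|}|h_k^{(l)}(x)|\le e^{C\sqrt{k+1}}$.*

*(b) Let $0<t\le1$ and suppose $q:=1-t^2<a$. With $C_t=a^{1/4}(a+q)^{-1/2}$, for all complex $z$,*

$$\sum_kT_t\psi_k(x)\frac{z^k}{\sqrt{k!}}=\pi^{-1/4}C_t\exp\Big\{-\frac{t^2x^2}{2(a+q)}+\frac{\sqrt{2a}\,txz}{a+q}-\frac{r_tz^2}{2}\Big\}, \tag{5}$$

$$T_t\psi_k(x)=C_t\,r_t^{k/2}\,h_k\Big(\frac{\sqrt a\,tx}{\sqrt{a^2-q^2}}\Big)\exp\Big\{\frac{t^2qx^2}{2(a^2-q^2)}\Big\}. \tag{6}$$

*(c) For $\rho\le t\le1$, $|T_t\psi_k(x)|\le Cr_t^{k/2}e^{x^2/4}$. Also $e_k(x)=A_\rho r^{-k/2}h_k(A'_\rho x)e^{x^2/4}$, where $A_\rho$ and $A'_\rho$ are positive smooth functions of $\rho\in(0,1)$.*

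*(d) $\phi\,T_\rho e_k=\psi_k$, and $\int(T_t\psi_k)^2\phi\le r^k$ for $|t|\le\rho$.*

*Proof.* (a) Since $\binom kj\le k^j/j!$, the integral formula gives $\int h_k^2e^{\lambda x}dx\le e^{\lambda^2/4+|\lambda|\sqrt{2k}}$. Bound the supremum of $h_k^2e^{2\lambda|x|}$ by the integral of the absolute value of its derivative, and apply the formula for $h_k'$ and the Cauchy–Schwarz inequality. This proves the case $l=0$. The formula for $h_k'$ then gives all $l$.

(b) The generating function of the $\psi_k$ is $(\pi a)^{-1/4}\exp\{-(s-\sqrt{2a}z)^2/(2a)+z^2/2\}$. For complex $\mu$,

$$E\,e^{-(\mu+\sqrt qZ)^2/(2a)}=\{a/(a+q)\}^{1/2}e^{-\mu^2/\{2(a+q)\}}.$$

This gives (5). Comparing (5) with the generating function of the $h_k$ at $\sqrt{r_t}\,z$ gives (6).

(c) For $t\ge\rho$ we have $q<a$ and $a^2-q^2\ge1-t^4-q^2=2t^2q$, with equality at $t=\rho$. Substitute this in (6).

(d) At $t=\rho^2$ we have $q=a^2<a$ and $r_t=(1-a)/(1+a)=r^2$. Then (6) becomes

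$$\phi\,T_{\rho^2}\psi_k=r^k\psi_k/\sqrt{2\pi(1+a)},$$

which is the first claim. By self-adjointness, $\int(T_\rho\psi_k)^2\phi=\int\psi_k\,\phi\,T_{\rho^2}\psi_k\le r^k$. For $|t|\le\rho$, use $T_t=T_{t/\rho}T_\rho$. ∎

## Appendix B: Proofs of Theorems

Let $K_0=\log n/\log(1/r)$ and $t=\max(\rho_X,\rho_Y)$. Then $r^{K_0}=n^{-1}$ and $r_t^{K_0}=n^{-\kappa}$. Note that $e^{C\sqrt{k+1}}=n^{o(1)}$ when $k=O(\log n)$.

### B.1 Proof of Theorem 2.1

(a) If $t=1$, then $\kappa=0$ and the claim follows from the truncation. Suppose $t<1$. Let

$$F(s)=E_P(Y\mid S=s),\qquad b_k=\int g\psi_k,\qquad c_k=\int F\phi\,\psi_k=E_P\{Y\psi_k(S)\}.$$

Under $P$ we can write $S=\rho_YU+(1-\rho_Y^2)^{1/2}Z$, where $U$ is a standard normal function of $B^\top X$ and $Z$ is independent of $B^\top X$. Hence $c_k=E_P\{m(X)T_{\rho_Y}\psi_k(U)\}$. Use Lemma A.1(c) if $\rho_Y\ge\rho$ and Lemma A.1(d) otherwise. Together with Lemma A.1(a), this gives

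$$|c_k|\le Cr_t^{k/2},\qquad |b_k|\le\int g|\psi_k|\le e^{C\sqrt{k+1}}. \tag{7}$$

We have $F\phi=\sum_kc_k\psi_k$, and (7) justifies termwise integration against $g$. Thus $\mu_1=\sum_kb_kc_k$.

The density of $W$ under $Q$ is $(T_\rho g)\phi\le Ce^{M|x|}\phi$. By Lemma A.1,

$$E_Q\,e_k(W)=\int g\,\phi\,T_\rho e_k=b_k,\qquad E_Q\,e_k(W)^2\le r^{-k}e^{C\sqrt{k+1}},\qquad E_Q\,e^{W^2/4}\le C. \tag{8}$$

We next account for the estimated parameters. With probability tending to one, uniformly in $Q$:

- $\hat J$ is one of the maximizers of $d_j$, and $\hat\delta_{\hat J}$ has the correct sign;
- $\hat\nu,\hat\Sigma,\hat\theta,\hat\rho$ are within $n^{-1/2}\log n$ of their targets, so that $|K-K_0|\le2$;
- all covariate vectors in both samples have norm at most $\log n$.

There are finitely many maximizers, so it suffices to treat each fixed one as $J$. On this event, Lemma A.1(c) and the bounds $|h_k|\le1$ and $|h_k'|\le\sqrt{2(k+1)}$ give, for all $i$ and all $k\le K_0+2$,

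$$|\hat\psi_k(\hat S_i)-\psi_k(S_i)|\le n^{-1/2+o(1)},\qquad |\hat e_k(\hat W_i)-e_k(W_i)|\le n^{-1/2+o(1)}r^{-k/2}e^{W_i^2/4}.$$

Let $\hat c_k=n^{-1}\sum_{i\in\rm IPD}Y_i\hat\psi_k(\hat S_i)$. Combine these bounds with (8), the inequalities of Markov and Chebyshev, and a union bound over $k\le K_0+2$. With probability tending to one,

$$|\hat c_k-c_k|\le n^{-1/2+o(1)},\qquad |\hat b_k-b_k|\le n^{-1/2+o(1)}r^{-k/2}.$$

In particular $|\hat b_k|\le n^{o(1)}$. Before truncation $\hat\mu_1=\sum_{k\le K}\hat b_k\hat c_k$, so

$$\begin{aligned}|\hat\mu_1-\mu_1|&\le\sum_{k\le K}|\hat b_k||\hat c_k-c_k|+\sum_{k\le K}|\hat b_k-b_k||c_k|+\sum_{k>K}|b_kc_k|\\&\le n^{o(1)}\big\{n^{-1/2}+n^{-1/2}(r_t/r)^{K_0/2}+r_t^{K_0/2}\big\}=n^{-\kappa/2+o(1)}.\end{aligned}$$

Since $\bar Y_2-E_QY=O_p(n^{-1/2})$, part (a) follows.

(b) Write $m(X)=m_0(U)$, where $U$ is the standardized prognostic score and $m_0(x)=\operatorname{expit}(c+\beta x)$. Put $\varrho=\operatorname{corr}_P(U,S)/\rho\in[-1,1]$ and $f=T_\varrho m_0$. Then $T_\rho f=F$, so $E_Qf(W)=\mu_1$.

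Gaussian integration by parts gives $\partial_\varrho T_\varrho m_0(x)=xT_\varrho m_0'(x)-\varrho T_\varrho m_0''(x)$. Hence $f(x)$ is Lipschitz in $x$. It is also Lipschitz in $(c,\beta,\varrho)$ with constant $C(1+|x|)$, for bounded $(c,\beta)$ and $|\varrho|\le1$.

Logistic regression in the IPD, together with (1), estimates these parameters at the root-$n$ rate. We clip $\hat\varrho$ to $[-1,1]$. Then $n^{-1}\sum_{i\in\rm AGD}\hat f(\hat W_i)-\bar Y_2$ has error $O_p(n^{-1/2})$. ∎

### B.2 Proof of Lemma 2.1

The statistic $\Phi$ is symmetric in the records. The variables $u(O_i)$ and $w(O_i,O_{i'})$, $i<i'$, are its mutually orthogonal Hoeffding components of orders one and two. This gives (3).

Applying $\sigma_j$ to the first two records leaves the table unchanged. Therefore $E\,\Phi(o,o',O_3,\dots,O_n)=E\Phi+u^\oplus(o,o')+w(o,o')$ is invariant under $\sigma_j$, which is (4). ∎

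### B.3 Proof of Theorem 2.2

Rescaling each coordinate, we may assume $\nu=0$ and $\Sigma_{jj}=1$. Let $\phi_\Sigma$ be the density of $P_X$ and let $v=\Sigma\theta$. Then $v_j=\operatorname{corr}_P(X_j,S)$, $|v_j|\le\rho$ and $\theta^\top v=1$. In this theorem $t=\rho_Y>\rho$.

*Construction.* Let $\tau$ be uniform on $[-1,1]$, independent of everything else, and define

$$\chi_k(s)=\psi_k(s)-E\{\psi_k(s-\tau)e^{\tau s-\tau^2/2}\}.$$

Then

$$(\chi_k\phi)(s)=(\psi_k\phi)(s)-E(\psi_k\phi)(s-\tau), \tag{9}$$

so $\int\chi_k\phi=\int s\chi_k\phi=0$. Fix a small $\eta\in(0,1)$ and put

$$g_{n,\lambda}=g_0+\lambda n^{-\eta}\chi_k\quad(0\le\lambda\le1),\qquad g_n=g_{n,1},$$

where $k\in[K_0,\frac{1+\eta}{1-\eta}K_0]$ is chosen below. By Lemma A.1(a), $\sup|\chi_k^{(l)}|/g_0\le n^{o(1)}$ for each $l$. This proves (i). It also shows that, for large $n$, each $g_{n,\lambda}$ is a valid link between $g_0/2$ and $2g_0$ with the same $\delta$ as $g_0$.

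*Proof of (iii).* Write $m(X)=m_0(U)$ as above, choosing the sign of $U$ so that $\operatorname{corr}_P(U,S)=t$. Here $m_0(x)=\operatorname{expit}(c+\beta x)$ with $\beta\ne0$, and $F=T_tm_0$. Let $\tilde m(x)=m_0(x)-E\,m_0(x+t\tau)$. By (9) and self-adjointness,

$$\Delta(g_n)-\Delta(g_0)=n^{-\eta}\tilde c_k,\qquad \tilde c_k=\int\tilde m\,\phi\,T_t\psi_k .$$

Lemma A.1(c) gives $|\tilde c_k|\le Cr_t^{k/2}$. We show that this is nearly attained in the required range of $k$.

Evaluate (5) at $z=iy$, $y>0$, and integrate against $\tilde m\phi$. This gives

$$\sum_k\tilde c_k\frac{(iy)^k}{\sqrt{k!}}=Ce^{r_ty^2/2}\int\tilde m(x)e^{-\zeta x^2+i\xi x}dx, \tag{10}$$

where $\zeta>0$ is fixed and $\xi$ is a fixed positive multiple of $y$.

In the strip $0\le\operatorname{Im}x\le2\pi/|\beta|$, the function $m_0$ has one pole, at $x_0=-c/\beta+i\pi/|\beta|$, with residue $1/\beta$. It is bounded in the strip away from that pole. Moving the contour to the upper edge gives, uniformly for real $|s|\le1$,

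$$\int m_0(x+s)e^{-\zeta x^2+i\xi x}dx=\frac{2\pi i}{\beta}e^{i\xi x_0}e^{-\zeta(x_0-s)^2-i\xi s}+O(e^{-2\pi\xi/|\beta|}).$$

By the Riemann–Lebesgue lemma, the average of $e^{-\zeta(x_0-s)^2-i\xi s}$ over $s=t\tau$ tends to zero as $\xi\to\infty$. The integral in (10) is therefore

$$(2\pi i/\beta)\,e^{i\xi x_0}\{e^{-\zeta x_0^2}+o(1)\},$$

whose modulus is at least $e^{-Cy}$ for large $y$.

Put $N=r_ty^2$ and $\pi_N(k)=e^{-N}N^k/k!$. We have shown that, for all large $N$,

$$\sum_k|\tilde c_k|r_t^{-k/2}\sqrt{\pi_N(k)}\ge e^{-C\sqrt N}.$$

For $|k-N|>\eta N$, the inequality $k!\ge(k/e)^k$ gives $\pi_N(k)\le e^{-c_\eta|k-N|}$ with $c_\eta>0$. Since $|\tilde c_k|r_t^{-k/2}\le C$, the sum of these terms is exponentially small in $N$. At most $2\eta N+1$ terms remain, so one of them has $|\tilde c_k|\ge r_t^{k/2}e^{-C\sqrt N}$.

Take $N=K_0/(1-\eta)$ and use this $k$. It lies in the required range, and

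$$|\Delta(g_n)-\Delta(g_0)|\ge n^{-\eta-\frac\kappa2\frac{1+\eta}{1-\eta}-o(1)}.$$

Choosing $\eta$ small enough gives (iii).

*Proof of (ii).* The IPD and the AGD outcomes are independent of the AGD covariates, and their laws do not depend on $\lambda$. It therefore suffices to consider a statistic $\Phi\in[0,1]$ of the covariate table. Let $u$ and $w$ be its components in Lemma 2.1 under the link $g_{n,\lambda}$. Differentiating the product density gives

$$\frac d{d\lambda}E_\lambda\Phi=n^{1-\eta}E_P\{u(X)\chi_k(S)\}. \tag{11}$$

We show that the expectation on the right is at most $n^{-1+o(1)}$ in absolute value, uniformly in $\Phi$ and $\lambda$.

First, for any fixed $C$,

$$\int u^2e^{C|x|}\phi_\Sigma(x)\,dx\le n^{-1+o(1)},\qquad \iint w^2e^{C(|x|+|x'|)}\phi_\Sigma(x)\phi_\Sigma(x')\,dx\,dx'\le n^{-2+o(1)}. \tag{12}$$

Indeed, on the ball $|x|\le(\log n)^{2/3}$ we have $e^{C|x|}\le n^{o(1)}g_{n,\lambda}(\theta^\top x)$, so (3) applies there. Outside the ball, the integral of $e^{C|x|}\phi_\Sigma$ decays faster than any power of $n$, while $|u|\le1$ and $|w|\le2$. We also use the fact that a bounded translation multiplies $\phi_\Sigma(x)$ by at most $Ce^{C|x|}$.

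Since $\phi_\Sigma(x-\tau v)=\phi_\Sigma(x)e^{\tau\theta^\top x-\tau^2/2}$, a change of variables gives

$$E_P\{u(X)\chi_k(S)\}=E[\{u(X)-u(X+\tau v)\}\psi_k(S)]=-\sum_{j:\,v_j\ne0}E\{R_j(X)\psi_k(S)\}.$$

Here $X\sim P_X$, $v^{(j)}=(v_1,\dots,v_j,0,\dots,0)^\top$, and

$$R_j(x)=u(x+\tau v^{(j)})-u(x+\tau v^{(j-1)}).$$

Fix $j$ with $v_j\neq0$. Let $X'$ be a conditionally independent copy of $X$ given $X_j$, so that $X'_j=X_j$. We split $R_j(X)$ into $R_j(X')$ and $R_j(X)-R_j(X')$.

For the first part, conditional independence, (12) and Lemma A.1(d) give

$$|E\{R_j(X')\psi_k(S)\}|=|E\{R_j(X')T_{v_j}\psi_k(X_j)\}|\le n^{-1/2+o(1)}r^{k/2}\le n^{-1+o(1)}. \tag{13}$$

For the second part, consider the pair $A=(X+\tau v^{(j)},\,X'+\tau v^{(j-1)})$. Because $X_j=X'_j$, we have $\sigma_jA=(X+\tau v^{(j-1)},\,X'+\tau v^{(j)})$. Hence (4) gives

$$R_j(X)-R_j(X')=w(\sigma_jA)-w(A).$$

The law of $(X,X'_{-j},\tau)$, weighted by $\phi(X_j)$, has density $\frac12\phi_\Sigma(x)\phi_\Sigma(x')$ on $|\tau|\le1$, where $x'_j=x_j$. The maps from $(x,x'_{-j},\tau)$ to $A$ and to $\sigma_jA$ are linear bijections of $\mathbb R^{2p}$ with absolute determinant $|v_j|$. Changing variables and using (12), we obtain

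$$E[\{R_j(X)-R_j(X')\}^2\phi(X_j)]\le n^{-2+o(1)}.$$

On the other hand,

$$E\{\psi_k(S)^2/\phi(X_j)\}=\int T_{v_j}(\psi_k^2)(x)\,dx=1/|v_j|.$$

By the Cauchy–Schwarz inequality, $|E[\{R_j(X)-R_j(X')\}\psi_k(S)]|\le n^{-1+o(1)}$.

Together with (13), this bounds (11) by $n^{-\eta+o(1)}$. Integrating over $\lambda$ and taking the supremum over $\Phi$ proves (ii). The final assertion follows from (ii) and (iii) by Le Cam's two-point argument. ∎

### B.4 Proof of Theorem 2.3

*Additive functions.* Let $\mathcal A$ be the set of additive functions of $o=(x,y)$ in $L^2(Q)$. Let $\Gamma_j$ be the minimum of the measure $Q\otimes Q$ and its image under $\sigma_j$. This measure is invariant under $\sigma_j$. By Assumption 2.4, it has the same null sets as $Q\otimes Q$. The map $L_ju=u^\oplus-u^\oplus\circ\sigma_j$ is bounded from $L^2(Q)$ to $L^2(\Gamma_j)$. We claim that

$$\mathcal A=\bigcap_j\ker L_j. \tag{14}$$

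Additive functions clearly lie in each kernel. For the converse we work under the product of the marginals of $Q$. Write $o[j\leftarrow o']$ for $o$ with its $j$th entry replaced by $o'_j$. If $L_ju=0$, then almost everywhere

$$u(o)-u(o[j\leftarrow o'])=u(o'[j\leftarrow o])-u(o').$$

The left side depends only on $(o,o'_j)$ and the right side only on $(o_j,o')$. By Fubini's theorem, both equal a function $G_j(o_j,o_j')$ almost everywhere. Replacing entries one at a time gives $u(o)-u(o')=\sum_jG_j(o_j,o'_j)$ almost everywhere. Fixing a suitable $o'$ proves (14).

In particular $\mathcal A$ is closed. Let $\Pi$ be the orthogonal projection onto it.

*Submodels.* Take bounded functions $s_1$ and $s_3$ with $E_Ps_1=0$ and $E_Q(s_3\mid X)=0$, and take $b\in\mathbb R^p$. With $\bar s_1=E_P(s_1\mid X)$, set

$$dP_\lambda=(1+\lambda s_1)\,dP,\qquad dQ_\lambda\propto e^{\lambda b^\top x}(1+\lambda\bar s_1)(1+\lambda s_3)\,dQ.$$

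These laws satisfy Assumption 2.4 for small $\lambda$. The score of $Q_\lambda$ at zero is $s_2=\bar s_1+b^\top X+s_3-E_Q(\bar s_1+b^\top X)$. For every $f\in\mathcal F$, the derivative of $\Delta$ at zero is

$$\dot\Delta=E_P\{\omega(Y-f)s_1\}+E_Q\{(f-Y)s_2\}. \tag{15}$$

For $f=m$ this follows by direct differentiation. Replacing $m$ by $f$ changes the right side by $E_Q\{(m-f)(\bar s_1-s_2)\}$, which is zero for $f\in\mathcal F$.

*Information inequality.* Let $\tilde\Delta$ be regular, and let $L$ have its limit law. We may assume $\operatorname{Var}(L)<\infty$. For $c>0$, put

$$\Lambda(x)=c\tanh(x/c),\qquad \Phi_n=\Lambda\{\sqrt n(\tilde\Delta-\Delta)\},\qquad H_n(h)=E_{h/\sqrt n}\Phi_n,$$

where $\Delta$ is the value at $\lambda=0$. By regularity, $H_n(h)\to E\Lambda(L+h\dot\Delta)$. Since $\Lambda$ is 1-Lipschitz, the limiting variance of $\Phi_n$ is at most $\operatorname{Var}(L)$.

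Fix $h\in[0,1]$. Let $U_n^P$ and $U_n^Q$ be $\sqrt n$ times the first Hoeffding components of $\Phi_n$ in the two samples at $\lambda=h/\sqrt n$. The density ratios and scores converge uniformly as $\lambda\to0$. Therefore

$$H_n'(h)=E_P(U_n^Ps_1)+E_Q(U_n^Qs_2)+o(1),\qquad E_P(U_n^P)^2+E_Q(U_n^Q)^2\le\operatorname{Var}(L)+o(1).$$

Apply Lemma 2.1 to $\Phi_n$ averaged over the IPD. It gives $\|L_jU_n^Q\|_{L^2(\Gamma_j)}=O(n^{-1/2})$. By (14), every weak limit point of the bounded sequence $U_n^Q$ lies in $\mathcal A$. Hence $E_Q\{U_n^Q(s_2-\Pi s_2)\}\to0$, and

$$\limsup_n|H_n'(h)|^2\le\operatorname{Var}(L)\,\{E_Ps_1^2+E_Q(\Pi s_2)^2\}.$$

The derivatives $H_n'$ are uniformly bounded on $[0,1]$. Integrating over $h$ and then letting $c\to\infty$ yields

$$\dot\Delta^2\le\operatorname{Var}(L)\,\{E_Ps_1^2+E_Q(\Pi s_2)^2\}.$$

*Form of the bound.* By the Riesz representation theorem, there are mean-zero functions $\varphi_1\in L^2(P)$ and $\varphi_2\in\mathcal A$ such that, for all the submodels,

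$$\dot\Delta=E_P(\varphi_1s_1)+E_Q(\varphi_2s_2),\qquad E_P\varphi_1^2+E_Q\varphi_2^2\le\operatorname{Var}(L).$$

Varying only $s_3$ shows that $\varphi_2+Y+\Delta$ is a function $f(X)$, and $E_Qf=\mu_1$. This function is additive in $(x,y)$, so fixing a suitable $y$ shows that it is additive in $x$. Varying only $b$ gives $\operatorname{Cov}_Q(f-m,X)=0$, so $f\in\mathcal F$. Comparison with (15) then gives $\varphi_1=\omega(Y-f)$. Thus $\operatorname{Var}(L)\ge V(f)\ge V_{\rm tab}$.

*Attainment.* The additive members of $\mathcal F$ form a closed affine set containing $\ell$. On this set $V$ is continuous, strictly convex and coercive, so it has a unique minimizer $f^*$. Because $f^*$ is additive, its AGD sample mean can be computed from the table.

Apply MAIC to $Y-f^*(X)$. The fitted slopes are root-$n$ consistent (CAS, Theorem 2.1). The derivative of the weighted IPD mean with respect to those slopes converges to $\operatorname{Cov}_Q(X,m-f^*)=0$. The estimator is therefore asymptotically linear, with influence functions $\omega(Y-f^*)$ and $f^*-Y-\Delta$ in the two samples. Its asymptotic variance is $V(f^*)$, and it is regular by (15) and Le Cam's third lemma. ∎
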